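\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\one}{\bm{1}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bv}{\bm{v}}
\newcommand{\Nd}{\mathcal N_\delta}

\begin{document}

\title[Unbounded Generators]{Unbounded Generators and Generalized Pareto Copulas: A Gap in the Admissible Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
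Let $\bZ$ be a strictly positive generator of a $D$-norm other than the sup-norm, and let $U$ be uniform and independent of $\bZ$. Falk, Padoan and Wisheckel showed that second moments and continuous margins put the copula of $\bZ/U$ in the $\delta$-neighborhood of a generalized Pareto copula (GPC) with $\delta=1$. We determine how far this can be improved.

The copula is a GPC iff $\bZ$ is bounded. If $\bZ$ has some moment of order greater than one, then the copula is in the $\delta$-neighborhood iff $P(\norm{\bZ}>x)=O(x^{-1-\delta})$.

Without such a moment, a heavier tail can give a better rate. For a nonsingular H\"usler-Reiss norm in any dimension, the above equivalence holds for all positive generators iff $\delta\ge1/2$. For $\delta<1/2$, every further generator with its copula in the neighborhood has a tail of order at least $x^{-1}(\log x)^{-1/(2\delta)}$, and we construct one with exactly this order. For the bivariate logistic norm with parameter $p\in(1,\infty)$, the transition occurs at $\delta=p/(p-1)$.
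\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

Let $\bZ=(Z_1,\dots,Z_d)$, $d\ge2$, be a random vector (rv) with $Z_i\ge0$ and $E(Z_i)=1$, $1\le i\le d$. It is a \emph{generator} of the \emph{$D$-norm}
\[
\norm{\bx}_D=E\Big(\max_{1\le i\le d}\abs{x_i}Z_i\Big),\qquad \bx\in\R^d.
\]
We call $\bZ$ \emph{positive} if all $Z_i>0$ almost surely. This holds, in particular, if each $Z_i$ has a continuous distribution function (df). Scalar functions and inequalities are applied to vectors coordinate by coordinate, $\one=(1,\dots,1)$, and $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

A copula $C$ is a \emph{generalized Pareto copula} (GPC) if $C(\bu)=1-\norm{\one-\bu}_D$ for all $\bu\in[0,1]^d$ near $\one$. It is in the \emph{$\delta$-neighborhood} of this GPC, written $C\in\Nd$ with $\delta>0$, if
\[
1-C(\bu)=\norm{\one-\bu}_D\left(1+O\big(\norm{\one-\bu}_\infty^\delta\big)\right),\qquad \bu\to\one.
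\]
These neighborhoods yield polynomial rates of convergence for maxima; see \citet[Section 5.5]{FHR} and, for processes, \citet{AFHZ}.

Let $U$ be uniform on $(0,1)$ and independent of the positive generator $\bZ$. Then $\bZ/U$ has continuous margins and hence a unique copula $C_{\bZ}$. If $\bZ$ is bounded, $C_{\bZ}$ is a GPC. This is the usual way to simulate one, going back to \citet{BHZ} and \citet{ABF}. The familiar generators of two standard models are, however, unbounded. The \emph{logistic} norm $\norm\cdot_p$, $1<p<\infty$, is generated by rescaled independent Fr\'echet variables with parameter $p$. The \emph{H\"usler-Reiss} norm is generated by $Z_i=\exp(X_i-\sigma_{ii}/2)$, where $(X_1,\dots,X_d)$ is centered normal with covariance matrix $\Sigma=(\sigma_{ij})$. We always take $\Sigma$ to be nonsingular. These two examples motivated the following result.

\begin{theorem}[{\citet[Theorem 6.2]{FPW}}]\label{thm:FPW}
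If every $Z_i$ has a continuous df and a finite second moment, then $C_{\bZ}\in\mathcal N_1$.
\end{theorem}

The argument behind it extends easily: $C_{\bZ}\in\Nd$ whenever
\begin{equation}\label{eq:tail}
P(\norm{\bZ}_\infty>x)=O\big(x^{-1-\delta}\big),\qquad x\to\infty.
\end{equation}
Our subject is the converse. The tail of $\bZ$ distorts both the joint df and the margins of $\bZ/U$, and the two distortions may cancel in the copula. For $\bZ=(X,\dots,X)$, which generates the sup-norm, they cancel completely, whatever the tail of $X$.

We show that, for positive generators of any other $D$-norm, $C_{\bZ}$ is a GPC only if $\bZ$ is bounded. Moreover, $C_{\bZ}\in\Nd$ forces either \eqref{eq:tail} or the absence of all moments of order greater than one. This second alternative does occur. Take a H\"usler-Reiss norm and $\delta=1/4$. Every positive generator with a tail of order $x^{-5/4}$ has its copula in $\Nd$, and so does a suitable one with a tail of order $x^{-1}(\log x)^{-2}$. But none does whose tail is of an intermediate order such as $x^{-9/8}$ or $x^{-1}(\log x)^{-3}$.

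Theorem \ref{thm:FPW} is the closest earlier result known to us. \citet{EOW} study the first-order extremal dependence of random scale constructions. \citet{HLP} give second-order expansions for the tails of univariate products, and \citet{BVZ} give sufficient conditions for second-order expansions of Archimax copulas. These works pass from regularity of the ingredients to an expansion. We go in the opposite direction and assume no regular variation.

Section \ref{sec:copula} contains an inequality that compares the tails of two components of $\bZ$ at different levels. All our lower bounds rest on it. Section \ref{sec:char} gives the converses for general $D$-norms and shows that $\delta=1$ is optimal in Theorem \ref{thm:FPW}. In Section \ref{sec:lower} we bound the tail in the second alternative from below for H\"usler-Reiss and logistic norms. This excludes that alternative for $\delta\ge1/2$ and $\delta\ge p/(p-1)$, respectively. The constructions in Section \ref{sec:construction} show that the first threshold is sharp in every dimension and that the second is sharp for $d=2$.

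\section{The Copula of $\bZ/U$}\label{sec:copula}

Let $\bZ$ be a positive generator. We work on the logarithmic scale and put
\[
\bS:=\log(\bZ/U),\qquad \Lambda(\bx):=\norm{e^{-\bx}}_D,\qquad \eta_i(t):=-\log E\big(\min(Z_i,e^t)\big),
\]
for $\bx\in(-\infty,\infty]^d$. Integration over $U$ gives
\[
P(\bS\not\le\bx)=E\Big(\min\big(1,\max_ie^{-x_i}Z_i\big)\Big),\qquad P(S_i>t)=e^{-t-\eta_i(t)}.
\]
The function $\eta_i$ is continuous and decreases to $\eta_i(\infty)=0$, and
\[
e^{-\eta_i(t')}-e^{-\eta_i(t)}=\int_{e^t}^{e^{t'}}P(Z_i>z)\,dz,\qquad t<t'\le\infty.
\]
Consequently, for large $t$,
\begin{equation}\label{eq:increment}
e^tP\big(Z_i>e^{t+1}\big)\le\eta_i(t)-\eta_i(t+1)\le2e^tP\big(Z_i>e^t\big).
\end{equation}
Thus $Z_i$ is bounded iff $\eta_i$ eventually vanishes, and $P(Z_i>x)=O(x^{-1-\delta})$ iff $\eta_i(t)=O(e^{-\delta t})$.

With $u_i=P(S_i\le x_i)$, the difference $1-C_{\bZ}(\bu)-\norm{\one-\bu}_D$ equals
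\[
R(\bx):=P(\bS\not\le\bx)-\Lambda\big(x_1+\eta_1(x_1),\dots,x_d+\eta_d(x_d)\big),
\]
and $\norm{\one-\bu}_\infty\asymp e^{-\min\bx}$ as $\min\bx:=\min_ix_i\to\infty$.

\begin{lemma}\label{lem:upper}
We have $\abs{R(\bx)}\le\sum_{i=1}^de^{-x_i}\eta_i(x_i)$.
\end{lemma}

\begin{proof}
Put $\varepsilon_i:=E\big((e^{-x_i}Z_i-1)^+\big)=e^{-x_i}(1-e^{-\eta_i(x_i)})\le e^{-x_i}\eta_i(x_i)$. The number
\[
\Lambda(\bx)-P(\bS\not\le\bx)=E\Big(\big(\max_ie^{-x_i}Z_i-1\big)^+\Big)
\]
lies in $[0,\sum_i\varepsilon_i]$. So does $\Lambda(\bx)-\Lambda\big((x_i+\eta_i(x_i))_{i=1}^d\big)$, because $\norm\cdot_D$ is monotone and bounded by $\norm\cdot_1$. The difference of the two numbers is $\pm R(\bx)$.
\end{proof}

In particular $R(\bx)=o(e^{-\min\bx})$, so the only $D$-norm that can appear in an expansion of $C_{\bZ}$ is the one generated by $\bZ$. Therefore $C_{\bZ}\in\Nd$ iff there are $K\ge0$ and $t_0$ with
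\begin{equation}\label{eq:R}
\abs{R(\bx)}\le Ke^{-(1+\delta)\min\bx},\qquad \min\bx\ge t_0,
\end{equation}
and $C_{\bZ}$ is a GPC iff one can take $K=0$. By Lemma \ref{lem:upper}, condition \eqref{eq:tail} is sufficient for the first property and boundedness of $\bZ$ for the second. We always choose $t_0$ so large that $\eta_i(t_0)\le1/2$ for all $i$.

For an ordered pair $i\ne j$, put
\[
b(L):=b_{ij}(L):=E\big((Z_j-e^LZ_i)^+\big)=\norm{e^L\bm e_i+\bm e_j}_D-e^L,\qquad L\in\R,
\]
where $\bm e_i$ is the $i$-th unit vector. This function depends only on the $D$-norm. It is locally Lipschitz and nonincreasing, and it tends to zero as $L\to\infty$ because $Z_i>0$. The next lemma says that a decrease of $\eta_i$ at one level forces a decrease of $\eta_j$ at a higher level.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:R}. Let $L\ge0$ and $t_0\le t<t'\le\infty$, and put
\[
\Delta_i:=\eta_i(t)-\eta_i(t'),\quad \Delta_j:=\eta_j(t+L)-\eta_j(t'+L),\quad \xi:=L+\eta_j(t+L)-\eta_i(t).
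\]
Then
\begin{equation}\label{eq:key1}
e^{\Delta_j}\,b(\xi+\Delta_i-\Delta_j)\ge b(\xi)-4Ke^{L-\delta t}.
\end{equation}
Suppose in addition that $\eta_i(t),\eta_j(t)\le r$, that $b(L+r)>0$, and that $-(\log b)'\ge\kappa\ge0$ almost everywhere on $[L-r,L+r]$. Then
\begin{equation}\label{eq:key2}
\Delta_j\ge\frac{\kappa}{1+\kappa}\,\Delta_i-\frac{8Ke^{L-\delta t}}{b(L+r)}.
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on $U$ and substituting $v=e^tU$, we obtain
\[
\Psi(t):=e^{t+L}P(S_i\le t,\,S_j>t+L)=e^L\int_0^{e^t}P\big(Z_i\le v,\,Z_j>e^Lv\big)\,dv.
\]
Hence $\Psi$ is nondecreasing. Let $x_i=t$, $x_j=t+L$, and let all other coordinates of $\bx$ be infinite. The probability in the definition of $\Psi$ is $P(\bS\not\le\bx)-P(S_i>t)$. Since
\[
\norm{e^{-y_i}\bm e_i+e^{-y_j}\bm e_j}_D-e^{-y_i}=e^{-y_j}\,b(y_j-y_i),
\]
the definition of $R$ and \eqref{eq:R} give
\[
\abs{\Psi(t)-e^{-\eta_j(t+L)}b(\xi)}\le Ke^{L-\delta t}.
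\]
The same bound holds at a finite $t'$, where $\xi$ becomes $\xi':=\xi+\Delta_i-\Delta_j$. Multiplying $\Psi(t')\ge\Psi(t)$ by $e^{\eta_j(t+L)}\le2$ yields \eqref{eq:key1}. The case $t'=\infty$ follows by continuity.

Put $\varepsilon:=4Ke^{L-\delta t}/b(L+r)$. Inequality \eqref{eq:key2} is trivial if $\Delta_j\ge\Delta_i$ or $\varepsilon>1/2$. Otherwise $L-r\le\xi<\xi'\le L+r$, and division of \eqref{eq:key1} by $b(\xi)$ gives
\[
\exp\big(\Delta_j-\kappa(\Delta_i-\Delta_j)\big)\ge1-\varepsilon\ge e^{-2\varepsilon}.
\]
Taking logarithms proves \eqref{eq:key2}.
\end{proof}

\section{Characterization of Generators}\label{sec:char}

\begin{theorem}\label{thm:gap}
Let $\bZ$ be a positive generator of $\norm\cdot_D\ne\norm\cdot_\infty$ with $C_{\bZ}\in\Nd$. Then either \eqref{eq:tail} holds, or
\begin{equation}\label{eq:subexp}
\lim_{t\to\infty}e^{\varepsilon t}\eta_i(t)=\infty\qquad\text{for all }\varepsilon>0,\ 1\le i\le d.
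\end{equation}
In the second case $E(Z_i^{1+\varepsilon})=\infty$ for all $\varepsilon>0$ and all $i$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:tail} fails, and choose $i$ with $\limsup_{t\to\infty}e^{\delta t}\eta_i(t)=\infty$. Let $j$ be any index with $P(Z_j\ne Z_i)>0$. One exists because $\norm\cdot_D\ne\norm\cdot_\infty$. As $Z_i$ and $Z_j$ have the same mean, $b(0)>0$, and so
\[
L^*:=\sup\set{L:\,b(L)>0}\in(0,\infty].
\]
On $(0,L^*)$ the right derivative of $-\log b$ is the right-continuous function
\[
k(L)=e^LE\big(Z_i1_{(Z_j>e^LZ_i)}\big)\big/b(L).
\]
Since $b(L)\to0$ as $L\uparrow L^*$, we have $\int_{L_1}^{L^*}k(L)\,dL=\infty$ for each $L_1\in(0,L^*)$.

Fix $\varepsilon\in(0,\delta)$. The function $1/(e^{\varepsilon L}-1)$ is integrable on $[L_1,\infty)$. Hence there is $L_2\in(0,L^*)$ with $k(L_2)>\kappa:=1/(e^{\varepsilon L_2}-1)$, and then $k\ge\kappa$ on an interval $[L_2,L_2+2r]\subset(0,L^*)$ with $r>0$. Put $L:=L_2+r$. As $\kappa/(1+\kappa)=e^{-\varepsilon L_2}\ge e^{-\varepsilon L}$, inequality \eqref{eq:key2} with $t'=\infty$ gives
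\begin{equation}\label{eq:step}
\eta_j(t+L)\ge e^{-\varepsilon L}\eta_i(t)-O\big(e^{-\delta t}\big),\qquad t\to\infty.
\end{equation}
The same argument applies to the pair $(j,i)$, with some $L'>0$. Put $M:=L+L'$ and $f(t):=e^{\varepsilon t}\eta_i(t)$. Combining the two inequalities, we find $K_1$ and $t_1$ with
\[
f(t+M)\ge f(t)-K_1e^{-(\delta-\varepsilon)t},\qquad t\ge t_1.
\]
Summing a geometric series gives a constant $K_2$ such that
\[
f(t+nM)\ge e^{-(\delta-\varepsilon)t}\big(e^{\delta t}\eta_i(t)-K_2\big),\qquad t\ge t_1,\ n\in\mathbb N.
\]
By the choice of $i$, the right-hand side is positive for some $t\ge t_1$. Since $\eta_i$ is monotone, it follows that $\liminf_{t\to\infty}e^{\varepsilon t}\eta_i(t)>0$. By \eqref{eq:step} the same is true for $\eta_j$. Indices $j$ with $Z_j=Z_i$ almost surely have $\eta_j=\eta_i$. As $\varepsilon$ was arbitrarily small, \eqref{eq:subexp} follows.

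Finally, $E(Z_i^{1+\varepsilon})<\infty$ would imply $\eta_i(t)=O(e^{-\varepsilon t})$ by Markov's inequality, which contradicts \eqref{eq:subexp}.
\end{proof}

\begin{cor}\label{cor:iff}
Let $\bZ$ be a positive generator of $\norm\cdot_D\ne\norm\cdot_\infty$ with $E(Z_i^{1+\varepsilon})<\infty$ for some $i$ and some $\varepsilon>0$. Then, for each $\delta>0$, we have $C_{\bZ}\in\Nd$ iff \eqref{eq:tail} holds.
\end{cor}

For an exact GPC no moment assumption is needed.

\begin{theorem}\label{thm:exact}
Let $\bZ$ be a positive generator of $\norm\cdot_D\ne\norm\cdot_\infty$. Then $C_{\bZ}$ is a GPC iff $\bZ$ is bounded.
\end{theorem}

\begin{proof}
Only necessity is left to show. Suppose that \eqref{eq:R} holds with $K=0$ and that $Z_i$ is unbounded, so that $\eta_i>0$ everywhere. Choose $j$ with $P(Z_j\ne Z_i)>0$, and define $L^*$ as before.

Assume first that $L^*=\infty$. Fix $t_0\le t<t'<\infty$ with $\Delta_i=:3h>0$, and put $c:=h-\eta_i(t)$. As $L\to\infty$ in Lemma \ref{lem:key}, we have $\xi=L-\eta_i(t)+o(1)$ and $\Delta_j\to0$. The interval $[\xi,\xi+\Delta_i-\Delta_j]$ therefore contains $[L+c,L+c+h]$ for large $L$, and \eqref{eq:key1} yields
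\[
\log b(L+c)-\log b(L+c+h)\le\eta_j(t+L)-\eta_j(t'+L).
\]
Sum over all large multiples $L$ of $h$. The left-hand sum is infinite because $b$ tends to zero. The right-hand sum is finite because each point lies in at most $1+(t'-t)/h$ of the intervals $[t+L,t'+L]$. This contradiction shows that $L^*<\infty$.

Now apply \eqref{eq:key1} with $L=L^*$ and $t'=\infty$. Then $\xi+\Delta_i-\Delta_j=L^*$, so the left-hand side vanishes. Hence $b(\xi)=0$, that is, $\xi\ge L^*$, or
\[
\eta_j(t+L^*)\ge\eta_i(t)>0,\qquad t\ge t_0.
\]
So $Z_j$ is unbounded too, and the whole argument applies to the pair $(j,i)$. We obtain $M>0$ with $\eta_i(t+M)\ge\eta_i(t)>0$ for all $t\ge t_0$. This contradicts $\eta_i(\infty)=0$.
\end{proof}

\begin{exam}
For the Fr\'echet generator of $\norm\cdot_p$, $1<p<\infty$, we have $C_{\bZ}\in\Nd$ iff $\delta\le p-1$. For the log-normal generator of a H\"usler-Reiss norm, $C_{\bZ}$ is in every $\delta$-neighborhood but is not a GPC.
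\end{exam}

\begin{exam}
The exponent $\delta=1$ in Theorem \ref{thm:FPW} is optimal for each single norm $\norm\cdot_D\ne\norm\cdot_\infty$ that has a positive generator $\bZ$. Let $\bZ^*$ have the distribution of $\norm\one_D\bZ/\norm{\bZ}_\infty$ under the probability measure with density $\norm{\bZ}_\infty/\norm\one_D$. This is the normalized representation used by \citet{OSZ}. It is a positive generator of the same norm, with constant sup-norm. Let $X>0$ be independent of $\bZ^*$, with a continuous df, $E(X)=1$ and $P(X>x)\asymp(x\log x)^{-2}$. Then $X\bZ^*$ satisfies the assumptions of Theorem \ref{thm:FPW}. By Corollary \ref{cor:iff}, its copula $C_{X\bZ^*}$ is in no $\Nd$ with $\delta>1$.
\end{exam}

\begin{exam}
Neither positivity nor $\norm\cdot_D\ne\norm\cdot_\infty$ can be dropped above. Let $\bW$ be a generator with values in $\set{0,c}^d$, and let $\bZ=X\bW$ with an arbitrary independent $X>0$ of mean one. With $\phi(y):=E(\min(1,yX))$ we have, for $\bx>\bm0$,
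\[
P(\bZ/U\not\le\bx)=E\Big(\max_i\frac{W_i}{c}\,\phi\Big(\frac c{x_i}\Big)\Big)=\norm{\big(P(Z_i/U>x_i)\big)_{i=1}^d}_D.
\]
So every copula of $\bZ/U$ is a GPC, whatever the tail of $X$. The choice $\bW=\one$ gives $\norm\cdot_\infty$, and a random permutation of $(d,0,\dots,0)$ gives $\norm\cdot_1$.
\end{exam}

\section{Lower Bounds for H\"usler-Reiss and Logistic Norms}\label{sec:lower}

In Theorem \ref{thm:gap} the step $L$ was fixed. If $b$ is known explicitly, we can let $L$ grow with $t$. Define $\alpha=\alpha(\delta)$ and $\delta^*$ by
\begin{align*}
\alpha&:=\frac1{2\delta},&\delta^*&:=\frac12&&\text{for a H\"usler-Reiss norm (case HR)},\\
\alpha&:=\frac{\log(p/(p-1))}{\log(1+\delta/p)},&\delta^*&:=\frac p{p-1}&&\text{for }\norm\cdot_p,\ 1<p<\infty\text{ (case L)}.
\end{align*}
In both cases $\alpha>1$ iff $\delta<\delta^*$.

\begin{theorem}\label{thm:lower}
Let $\bZ$ be any positive generator of a H\"usler-Reiss or logistic norm on $\R^d$, $d\ge2$. If $C_{\bZ}\in\Nd$ and \eqref{eq:tail} fails, then
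\begin{equation}\label{eq:heavy}
\liminf_{x\to\infty}\,x(\log x)^{\alpha}P(\norm{\bZ}_\infty>x)>0.
\end{equation}
Consequently, for $\delta\ge\delta^*$ we have $C_{\bZ}\in\Nd$ iff \eqref{eq:tail} holds.
\end{theorem}

\begin{proof}
We use the first two coordinates, for which $b_{12}=b_{21}=b$. Put $\eta:=\eta_1+\eta_2$ and $a_n:=\eta(n)-\eta(n+1)$.

\emph{Step 1: a recursion.} In case HR let $\sigma^2>0$ be the variance of $X_1-X_2$, and let $\varphi$ be the density of $N(\sigma^2/2,\sigma^2)$. Computing $b$ from the log-normal generator by exponential tilting gives
\[
b(L)=\int_0^\infty(1-e^{-v})\,\varphi(L+v)\,dv.
\]
As $-\varphi'(x)/\varphi(x)=x/\sigma^2-1/2$ is increasing, we have $-(\log b)'(L)\ge L/\sigma^2-1/2$. Also $b(L)\ge(1-e^{-1})\varphi(L+2)$ for large $L$.

In case L write $v=e^{-pL}$. Then $b(L)=e^L((1+v)^{1/p}-1)\sim e^{(1-p)L}/p$, and
\[
1-(\log b)'(L)=\frac{v(1+v)^{1/p-1}}{(1+v)^{1/p}-1}\ge\frac p{1+v}.
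\]

Apply \eqref{eq:key2} with $r=1/2$, $t=n$ and $t'\in\set{n+1,\infty}$ to both ordered pairs, and add the results. We obtain constants $L_0\in\mathbb N$ and $K_1>0$ such that, for all integers $n\ge t_0$ and $L\ge L_0$,
\begin{equation}\label{eq:rec}
a_{n+L}\ge\rho(L)a_n-e^{J(L)-\delta n},\qquad \eta(n+L)\ge\rho(L)\eta(n)-e^{J(L)-\delta n},
\end{equation}
where
\begin{align*}
\rho(L)&=1-\frac{\sigma^2}{L-1},&J(L)&=\frac{L^2}{2\sigma^2}+K_1L&&\text{(HR)},\\
\rho(L)&=1-\frac{1+e^{-p(L-1)}}p,&J(L)&=pL+K_1&&\text{(L)},
\end{align*}
and $\rho(L)\ge\rho_0:=\rho(L_0)>0$. Put $\tau:=\sigma\sqrt{2\delta}$ and
\[
M(n):=\big\lfloor\tau\sqrt n-n^{1/4}\big\rfloor\quad\text{(HR)},\qquad M(n):=\big\lfloor\delta n/p-n^{3/4}\big\rfloor\quad\text{(L)}.
\]
From now on $n$ is so large that $M$ is nondecreasing and
\begin{equation}\label{eq:J}
J(L)-\delta n\le
\begin{cases}
-n^{2/3},&L_0\le L\le M(n),\\
-\delta n/3,&L_0\le L\le M(n)/2.
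\end{cases}
\end{equation}

\emph{Step 2: a starting point.} By \eqref{eq:subexp}, $e^{-\delta n/3}=o(\eta(n))$. Hence \eqref{eq:rec} gives
\[
\eta\big(n+\lfloor M(n)/2\rfloor\big)\ge\rho_0\,\eta(n)/2
\]
for large $n$. Each such step increases $\sqrt n$ by at least a fixed positive amount. Iteration and the monotonicity of $\eta$ yield $\eta(n)\ge\exp(-K_2\sqrt n)$ for some $K_2$ and all large $n$. Since $\eta(n)=\sum_{N\ge n}a_N$, we conclude that
\begin{equation}\label{eq:start}
a_n\ge\exp\big(-n^{3/5}\big)\qquad\text{for infinitely many }n.
\end{equation}

\emph{Step 3: a comparison sequence.} For large integers $N$ put
\[
m=m(N):=L_0+\min\set{n:\,n+M(n)\ge N},\qquad \ell=\ell(N):=N-m.
\]
Then $L_0\le\ell\le M(m)$. Moreover $\ell=\tau\sqrt N+O(N^{1/4})$ in case HR, and $m=N/(1+\delta/p)+O(N^{3/4})$ in case L. We claim that $c_N:=N^{-\alpha}\exp(N^{-1/8})$ satisfies
\begin{equation}\label{eq:sub}
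\rho(\ell)\,c_m\ge(1+1/N)\,c_N\qquad\text{for large }N.
\end{equation}
In case HR we have $\log\rho(\ell)=-(\sigma^2/\tau)N^{-1/2}+O(N^{-3/4})$ and
\[
\log\frac{c_m}{c_N}\ge\ell\Big(\frac\alpha N+\frac{N^{-9/8}}8\Big)=\alpha\tau N^{-1/2}+\frac\tau8N^{-5/8}+O\big(N^{-3/4}\big).
\]
As $\alpha\tau=\sigma^2/\tau$, the claim follows. In case L we have $\log\rho(\ell)=\log(1-1/p)+O(1/N)$ and
\[
\log\frac{c_m}{c_N}=\alpha\log(1+\delta/p)+\big((1+\delta/p)^{1/8}-1\big)N^{-1/8}+O\big(N^{-1/4}\big).
\]
The constant terms cancel by the definition of $\alpha$, and the claim follows again.

\emph{Step 4: induction.} Choose a large $n_0$ that satisfies \eqref{eq:start}, and put $\gamma:=\rho_0\exp(-n_0^{3/5})/2$. We show that
\begin{equation}\label{eq:aN}
a_N\ge\gamma c_N,\qquad N\ge n_0+L_0.
\end{equation}
If $N\le n_0+M(n_0)$, then \eqref{eq:rec} and \eqref{eq:J} with $n=n_0$ give
\[
a_N\ge2\gamma-\exp\big(-n_0^{2/3}\big)\ge\gamma\ge\gamma c_N.
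\]
For larger $N$ we have $n_0+L_0\le m(N)<N$. The induction hypothesis, \eqref{eq:rec}, \eqref{eq:J} and \eqref{eq:sub} give
\[
a_N\ge\gamma c_N+\frac{\gamma c_N}N-\exp\big(-m^{2/3}\big).
\]
Here $\gamma\ge\rho_0\exp(-N^{3/5})/2$ and $m\asymp N$. The second term therefore exceeds the third once $N$ is above a bound that does not depend on $n_0$. Taking $n_0$ above that bound proves \eqref{eq:aN}.

By \eqref{eq:increment}, $a_N\le4e^NP(\norm{\bZ}_\infty>e^N)$, so \eqref{eq:heavy} follows by monotonicity of the tail. Finally, $\sum_Na_N<\infty$, so \eqref{eq:aN} is possible only if $\alpha>1$, that is, $\delta<\delta^*$.
\end{proof}

For a positive generator of a H\"usler-Reiss norm, the conclusion of Theorem \ref{thm:FPW} is thus equivalent to the weak second moment condition $P(\norm{\bZ}_\infty>x)=O(x^{-2})$.

\section{Construction of Generators without Higher Moments}\label{sec:construction}

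\begin{theorem}\label{thm:examples}
In each of the following two situations the norm has a positive generator $\bZ$ with $C_{\bZ}\in\Nd$ and
\begin{equation}\label{eq:exacttail}
P(Z_i>x)\asymp\frac1{x(\log x)^a},\qquad x\to\infty,\ 1\le i\le d.
\end{equation}
\begin{enumerate}
\item[(i)] A H\"usler-Reiss norm on $\R^d$, $d\ge2$, with $0<\delta<1/2$ and $a=1/(2\delta)$.
\item[(ii)] The norm $\norm\cdot_p$ on $\R^2$, $1<p<\infty$, with $0<\delta<p/(p-1)$ and any $a\in(1,\alpha(\delta))$.
\end{enumerate}
\end{theorem}

We construct the distribution of $\bS$ and recover $\bZ$ from it. In both situations there is a measure $\nu$ on $\R^d$, the exponent measure on the logarithmic scale, with a smooth positive density $\lambda$ such that
\begin{equation}\label{eq:nu}
\nu(\set{\bs\not\le\bx})=\Lambda(\bx),\qquad \lambda(\bs+h\one)=e^{-h}\lambda(\bs),\quad h\in\R.
\end{equation}
Indeed, one can take $\lambda(\bs)=\int_\R\psi(\bs-h\one)e^{-h}\,dh$, where $\psi$ is the density of the logarithm of the log-normal or Fr\'echet generator.

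Let $\zeta:\R\to[0,1/2]$ be a smooth function that vanishes on $(-\infty,0]$, is eventually decreasing, and satisfies $\zeta(t)\sim t^{-a}$ as $t\to\infty$. Since $a>1$,
\[
T(t):=t+\int_t^\infty\zeta(v)\,dv
\]
is an increasing diffeomorphism of $\R$, and $T(t)-t$ is bounded.

\begin{lemma}\label{lem:recover}
Let $G:\R^d\to[0,1]$ be measurable and such that $h\mapsto G(\bs+h\one)$ is a df for every $\bs$. Suppose that the measure $\mu$ with density $G\lambda$ is finite and that
\begin{equation}\label{eq:target}
\mu(\set{\bs\not\le\bx})=\Lambda(T(\bx))+O\big(e^{-(1+\delta)\min\bx}\big),\qquad \min\bx\to\infty,
\end{equation}
for $\bx\in(-\infty,\infty]^d$. Then $\norm\cdot_D$ has a positive generator $\bZ$ with $C_{\bZ}\in\Nd$ and \eqref{eq:exacttail}.
\end{lemma}

\begin{proof}
Write $\bs=\bw+h\one$ with $w_1=0$, and put $G_{\bw}(h):=G(\bw+h\one)$ and $m:=\mu(\R^d)$. Let $(\bW,Y)$ be independent of $U$ with distribution
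\[
m^{-1}\lambda(\bw)\,e^{-y}\,G_{\bw}(dy)\,d\bw.
\]
Convolution of this measure, in the variable $y$, with the standard exponential distribution gives the density
\[
m^{-1}\lambda(\bw)\int_{(-\infty,h]}e^{-y}e^{-(h-y)}\,G_{\bw}(dy)=m^{-1}(G\lambda)(\bw+h\one).
\]
So the measure has total mass one, and $\bW+(Y-\log U)\one$ has distribution $\mu/m$. Put $\bZ:=m\exp(\bW+Y\one)$. As each $G_{\bw}$ has mass one, \eqref{eq:nu} gives
\[
E\Big(\max_ie^{-x_i}Z_i\Big)=\int\lambda(\bw)\max_ie^{w_i-x_i}\,d\bw=\nu(\set{\bs\not\le\bx})=\Lambda(\bx).
\]
Thus $\bZ$ is a positive generator of $\norm\cdot_D$, and $\bS-(\log m)\one$ has distribution $\mu/m$.

Let $u_i:=P(S_i-\log m\le x_i)$. By \eqref{eq:target}, applied to the margins and to $\bx$,
\begin{align*}
m(1-u_i)&=e^{-T(x_i)}+O\big(e^{-(1+\delta)x_i}\big),\\
m(1-C_{\bZ}(\bu))&=\norm{e^{-T(\bx)}}_D+O\big(e^{-(1+\delta)\min\bx}\big).
\end{align*}
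The triangle inequality now shows that $C_{\bZ}\in\Nd$. The first equation also gives $\eta_i(t+\log m)=\int_t^\infty\zeta(v)\,dv+O(e^{-\delta t})$. Hence $\eta_i(t)-\eta_i(t+1)\sim t^{-a}$, and \eqref{eq:exacttail} follows from \eqref{eq:increment}.
\end{proof}

The measure $\tilde\mu(B):=\nu(T(B))$ satisfies \eqref{eq:target} with no error term. Its density is $g\lambda$, where
\[
g(\bs):=\frac{\lambda(T(\bs))}{\lambda(\bs)}\prod_{i=1}^d(1-\zeta(s_i)),
\]
and $g(\bs+h\one)\to1$ as $h\to\infty$. Write $\partial:=\sum_i\partial/\partial s_i$ and $\bm\beta:=-\nabla\log\lambda$. By \eqref{eq:nu}, $\sum_i\beta_i=1$. Therefore, if $\min\bs$ is large,
\begin{equation}\label{eq:dg}
\partial\log g(\bs)=\sum_{i=1}^d\zeta(s_i)\beta_i(T(\bs))-\sum_{i=1}^d\frac{\zeta'(s_i)}{1-\zeta(s_i)}\ge\sum_{i=1}^d\zeta(s_i)\beta_i(T(\bs)).
\end{equation}
We will keep $g$ on a set around the diagonal where this derivative is positive, and control the mass outside that set.

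\begin{proof}[Proof of Theorem \ref{thm:examples}(i)]
Evaluating the Gaussian integral for $\lambda$ gives
\[
\lambda(\bs)=c\exp\Big(-\bv^\top\bs-\frac12\bs^\top Q\bs\Big),\qquad Q=\Sigma^{-1}-\frac{\Sigma^{-1}\one\one^\top\Sigma^{-1}}{\one^\top\Sigma^{-1}\one},
\]
with $c>0$ and $\bv\in\R^d$. The matrix $Q$ is positive semidefinite with kernel $\R\one$, and $\bv^\top\one=1$ by \eqref{eq:nu}. We use the coordinates
\[
t:=\bv^\top\bs,\qquad \bw:=\bs-t\one,\qquad q:=\bw^\top Q\bw.
\]
Then $\lambda=ce^{-t-q/2}$. Also $\norm{\bw}_\infty\asymp\sqrt q$, since $Q$ is positive definite on the hyperplane $\set{\bv^\top\bw=0}$. Choose $\zeta(t)=t^{-a}\exp(-t^{-1/4})$ for large $t$, so that
\[
\omega(t):=-\frac{\zeta'(t)}{\zeta(t)}=\frac at-\frac14t^{-5/4},
\]
and put
\[
A:=\set{\bs:\ t\ge t_1,\ q\le2\delta t+t^{2/3}}.
\]

On $A$ we have $\bw=O(\sqrt t)$. Since $\zeta''(t)=O(\zeta(t)/t^2)$ and $T(\bs)-\bs$ is bounded,
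\[
\zeta(s_i)=\zeta(t)\big(1-\omega(t)w_i+O(1/t)\big),\qquad \bm\beta(T(\bs))=Q\bw+O(1).
\]
Using $\sum_i\beta_i=1$ and $2\delta a=1$, we obtain from \eqref{eq:dg}, uniformly on $A$,
\[
\frac{\partial\log g(\bs)}{\zeta(t)}\ge1-\omega(t)q+O\big(t^{-1/2}\big)\ge\frac\delta2\,t^{-1/4}-at^{-1/3}+O\big(t^{-1/2}\big).
\]
This is positive if $t_1$ is large. Every line $\bs+\R\one$ meets $A$ in a closed upper half-line. Hence $G:=g1_A$ is a df along each such line. The measure $\mu$ is finite because $\nu(\set{t\ge t_1})<\infty$.

It remains to verify \eqref{eq:target}. With $y:=\min\bx$ we have
\[
0\le\Lambda(T(\bx))-\mu(\set{\bs\not\le\bx})\le\tilde\mu\big(\{\bs\notin A,\ \max_is_i>y\}\big).
\]
There is a constant $K_3$ such that $\max_is_i>y$ implies $t>y-K_3\sqrt q$, and such that the density of $\tilde\mu$ is at most $K_3\exp(-t-q/2+K_3\sqrt q)$. Put $q_y:=2\delta y+y^{2/3}/2$. If $\max_is_i>y$ and $q\le q_y$, then $t\ge y-O(\sqrt y)$, and so $\bs\in A$ for large $y$. Integrating first over $t$, we can therefore bound the error by a constant times
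\[
e^{-y}\int_{\set{q>q_y}}e^{-q/2+2K_3\sqrt q}\,d\bw=\exp\Big(-y-\frac{q_y}2+O(\sqrt y)\Big)=O\big(e^{-(1+\delta)y}\big).
\]
Lemma \ref{lem:recover} applies.
\end{proof}

In the logistic case we do not discard the mass outside $A$. We move it into $A$ while keeping its larger coordinate fixed.

\begin{proof}[Proof of Theorem \ref{thm:examples}(ii)]
Here
\[
\lambda(\bs)=(p-1)\,e^{-p(s_1+s_2)}\big(e^{-ps_1}+e^{-ps_2}\big)^{1/p-2}.
\]
Thus $1-p\le\beta_i\le p$, and $\lambda(\bs)\asymp e^{(p-1)s_1-ps_2}$ on $\set{s_1\le s_2}$. Choose $\zeta(t)=t^{-a}$ for large $t$. Then $g\asymp1$ on $\R^2$, and $\nabla\log(g\lambda)$ is bounded.

Since $a<\alpha(\delta)$, there is $k>1+\delta/p$ with $k^a<p/(p-1)$. Put $\theta:=p-(p-1)/k$. Then $\theta k>1+\delta$, so we can choose $k'\in(1,k)$ with $\theta k'>1+\delta$. For a large $t_1$ let
\[
A:=\set{\bs:\ \min(s_1,s_2)\ge t_1,\ \max(s_1,s_2)\le k\min(s_1,s_2)}.
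\]
Again every line $\bs+\R\one$ meets $A$ in a closed upper half-line. For $\bs\in A$ with $s_1\le s_2$, inequality \eqref{eq:dg} gives
\begin{equation}\label{eq:dgL}
\partial\log g(\bs)\ge p\,\zeta(s_2)-(p-1)\zeta(s_1)\ge\big(pk^{-a}-p+1\big)s_1^{-a},
\end{equation}
and the constant on the right is positive. The case $s_2\le s_1$ is symmetric.

Put $f(v):=\int_{-\infty}^{v/k}(g\lambda)(s_1,v)\,ds_1$. The above bounds show that $f(v)$ and $f'(v)$ are $O(e^{-\theta v})$ as $v\to\infty$. Let $\phi$ be a smooth probability density with support in $[0,1]$, and define
\begin{gather*}
H(s_1,s_2):=\frac{f(s_2)\,\phi(s_1-s_2/k')}{\lambda(\bs)}\,1_{(s_2\ge t_2)},\\
G(\bs):=g(\bs)1_A(\bs)+H(s_1,s_2)+H(s_2,s_1).
\end{gather*}
For large $t_2$ the support of $H$ lies in $A\cap\set{s_1<s_2}$. On that support, for $s_2>t_2$,
\[
\partial H=O\big(e^{-(p-1)(1/k'-1/k)s_2}\big),
\]
with a constant that does not depend on $t_2$. By \eqref{eq:dgL} and $g\asymp1$, we have $\partial g+\partial H\ge0$ there if $t_2$ is large. Along a line $\bs+\R\one$ the jumps of $G$ are upward, and the line eventually leaves the supports of the two added terms. Hence $G$ is a df along each such line. The measure $\mu$ is finite because $\nu(A)<\infty$.

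Let $y:=\min\bx\ge\max(t_2,kt_1)$. The set $\set{\bs\not\le\bx}$ is contained in $\set{\max(s_1,s_2)>y}$. By symmetry it suffices to consider the part where $s_1\le s_2$ and $s_2>y$. There $\mu-\tilde\mu$ is the difference of the two measures with densities
\[
f(s_2)\,\phi(s_1-s_2/k')\qquad\text{and}\qquad(g\lambda)(\bs)\,1_{(s_1<s_2/k)}.
\]
Both have marginal density $f$ in $s_2$, and both are carried by $\set{s_1\le s_2/k'+1}$. If $s_2\le k'(y-1)$, then $s_1\le y\le x_1$ on this set. Whether $\bs\not\le\bx$ then depends on $s_2$ alone, so the two contributions cancel. What remains is in absolute value at most
\[
\int_{k'(y-1)}^\infty f(v)\,dv=O\big(e^{-\theta k'y}\big)=O\big(e^{-(1+\delta)y}\big).
\]
This is \eqref{eq:target}, and Lemma \ref{lem:recover} applies.
\end{proof}

\begin{cor}
Consider a H\"usler-Reiss norm with nonsingular $\Sigma$ in any dimension $d\ge2$, or a logistic norm with $d=2$. The equivalence of $C_{\bZ}\in\Nd$ and \eqref{eq:tail} holds for all its positive generators iff $\delta\ge\delta^*$, that is, iff $\delta\ge1/2$ and $\delta\ge p/(p-1)$, respectively.
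\end{cor}

Since $1/2<1<p/(p-1)$, the two models lie on opposite sides of the value $\delta=1$ in Theorem \ref{thm:FPW}. For a H\"usler-Reiss norm, $C_{\bZ}\in\mathcal N_1$ implies that the positive generator $\bZ$ has all moments of order less than two. For a bivariate logistic norm it implies no moment beyond the first. For logistic norms with $d\ge3$, Theorem \ref{thm:lower} gives the equivalence for $\delta\ge p/(p-1)$, but we have not determined the exact threshold.

\end{document}
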